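\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\pitca}{\textup{p-ITCA}}

\title{Information-theoretic Classification Accuracy beyond the Oracle:\\ Sharp Thresholds for Finding the True Class Combination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information-theoretic classification accuracy (ITCA) of Zhang, Chen, Zhang, and Li is a criterion for deciding which ambiguous class labels to combine. Their search theorem assumes an oracle that never confuses two true classes. It states that the optimal combination does not mix true classes and that breadth-first search finds it. We prove both conclusions for oracles that make mistakes, including the soft Bayes classifier of an arbitrary population. A true class of proportion $P\le 1/8$ only needs an $F_1$ score above $1-1/\log_2(1/P)$, and this threshold is exact. For larger classes, a score above $3/4$ suffices. If all true classes have proportion below $1/2$, the optimum is the true class combination itself, and a screened greedy search finds it with cubically many evaluations. With the oracle, the screen is unnecessary. When a class exceeds $1/2$, finding the optimum is NP-hard, and the worst-case loss of the greedy search lies between $0.075$ and $0.078$. Finally, when no true class exceeds $1/e$, a similar sharp threshold makes cross-validated ITCA consistent with every classification algorithm that is asymptotically optimal on the true classes.
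\end{abstract}

\noindent\textbf{Keywords:} multi-class classification, class label combination, exact recovery, greedy search, consistency.

\section{Introduction}

Outcome labels are often finer than the features can support. Two grades of a clinical scale may describe indistinguishable patients, and two clusters of cells may belong to one cell type. Combining such labels makes predictions more accurate but less informative. \citet{Zhang2022} proposed to settle this trade-off by maximizing the \emph{information-theoretic classification accuracy} (ITCA), which rewards a correct prediction by the negative logarithm of the proportion of the predicted class. They also proposed a greedy search and a breadth-first search (BFS) as substitutes for the exhaustive search.

Their theorem on these strategies \citep[Appendix B.3 of the arXiv version]{Zhang2022} concerns an oracle that always knows the true class, that is, the group of observed labels sharing one feature distribution. It says that none of the three searches joins labels from different true classes, and that BFS agrees with the exhaustive search. One inequality in its proof is checked by numerical optimization. We know of no stronger guarantee for ITCA.

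However, three questions remain. First, real classes overlap, so how much confusion between true classes can ITCA tolerate? Second, a combination that never mixes true classes may still leave them in fragments, so when is the true combination found? Third, BFS can visit exponentially many combinations, so is there an efficient search with a guarantee?

We answer all three. The maximizers of ITCA remain exactly those of the oracle as long as every true class has an $F_1$ score above an explicit threshold, and BFS still finds one (Theorem~\ref{thm:main}). The threshold depends only on the proportion $P$ of the class, however finely the class is split into observed labels. It is best possible for every $P\le1/8$. For example, with eight equally likely true classes, the scores may fall to just above $2/3$ and no further. If all proportions are below $1/2$, the true combination is the unique maximizer, and a screened greedy search finds it (Theorem~\ref{thm:greedy}). We also prove a recovery theorem that allows arbitrary classifiers, retrained for each combination (Theorem~\ref{thm:any}).

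Three other lines of research are close to this work. The first merges classes that a classifier confuses. \citet{Wang2017} and \citet{Miao2020} use a confusion matrix for this purpose, and \citet{Turfah2024} use the error of a rule that samples from the posterior. The second is structural entropy \citep{Li2016}. If a fixed symmetric confusion matrix is read as a weighted graph, ITCA is the amount by which a partition lowers the one-dimensional structural entropy. The third is the consistency theory of community detection \citep{Bickel2009,Zhao2012}, in which a key step is to show that a population criterion is maximized at the planted partition.

We borrow from the first line the idea of screening pairs by a normalized confusion rate, and from the third the practice of describing a candidate partition by its overlaps with the true one. To our knowledge, none of these works gives a recovery threshold for the logarithmically weighted criterion studied here. The main new ingredients are Lemmas~\ref{lem:pair} and~\ref{lem:block}.

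Section~\ref{sec:method} sets up the problem and the search strategies. Section~\ref{sec:noisy} proves the results for noisy oracles and shows that they are sharp. Section~\ref{sec:any} treats arbitrary classification algorithms. Section~\ref{sec:app} applies the results to linear discriminant analysis (LDA), and Section~\ref{sec:conclusion} concludes.

\section{Method}\label{sec:method}

\subsection{Problem formulation}

Let $\bX$ be a feature vector and $Y\in[K_0]$ a nominal observed label, where $K_0\ge2$ and every label has positive probability. Logarithms are natural unless a base is shown. For a nonempty $B\subset[K_0]$, write $p(B):=\p(Y\in B)$ and $\ell_B:=\log(1/p(B))$.

A \emph{class combination} $\pi$ is a partition of $[K_0]$, and its parts are called \emph{blocks}. For a prediction $\phi$ with values in $\pi$, the population-level ITCA of \citet{Zhang2022} is
\begin{equation}\label{eq:pitca}
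\pitca(\pi;\phi):=\sum_{B\in\pi}\ell_B\,\p(Y\in B,\ \phi=B).
\end{equation}

Two labels belong to the same \emph{true class} if they have the same conditional distribution of $\bX$. The true classes $S_1,\dots,S_{K^*}$ form the \emph{true class combination} $\pi^*$. We denote by $\mathcal A^*$ the set of combinations in which every block lies inside a true class. Let $Y^*$ be the index of the true class of $Y$, and put
\[
P_s:=p(S_s),\qquad L_s:=\log\frac1{P_s},\qquad y_{sB}:=\p(Y\in B\mid Y^*=s),\qquad \eta_s(\bX):=\p(Y^*=s\mid\bX).
\]
For each $s$, the numbers $(y_{sB})_{B\in\pi}$ form a probability vector. Since $\bX$ and $Y$ are independent given $Y^*$,
\begin{equation}\label{eq:posterior}
\p(Y\in B\mid \bX)=\sum_s y_{sB}\,\eta_s(\bX).
\end{equation}
We use $h(x):=-x\log x$ and $f(x):=-x^2\log x$, both zero at $x=0$. The function $h$ is concave and increases strictly up to its maximum $h(1/e)=1/e$.

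\subsection{Noisy oracle classification algorithms}

\begin{definition}[noisy oracle]
Let $\widehat Y^*\in[K^*]$ be a guess of the true class that is independent of $Y$ given $Y^*$. Its confusion matrix is $M_{st}:=\p(Y^*=s,\widehat Y^*=t)$. The associated \emph{noisy oracle} draws a label $\widehat Y$ from $S_{\widehat Y^*}$ with probabilities proportional to $p$. Given $\pi$, it predicts the block that contains $\widehat Y$.
\end{definition}

Any randomized function of $\bX$ is an admissible guess. Two cases are of particular interest.
\begin{itemize}
\item \textbf{Example 1.} The choice $\widehat Y^*=Y^*$ gives the \emph{oracle} of \citet{Zhang2022}. Its matrix $M$ is diagonal.
\item \textbf{Example 2.} The \emph{soft Bayes classifier} predicts $B\in\pi$ with probability $\p(Y\in B\mid\bX)$. By \eqref{eq:posterior}, it is a noisy oracle for every population, with $M_{st}=\E[\eta_s(\bX)\eta_t(\bX)]$.
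\end{itemize}
For a noisy oracle, \eqref{eq:pitca} becomes
\begin{equation}\label{eq:J}
J(\pi):=\sum_{B\in\pi}\ell_B\sum_{s,t}M_{st}\,y_{sB}\,y_{tB}.
\end{equation}
Let $W:=(M+M^{\top})/2$. The $F_1$ score of true class $s$, the harmonic mean of its precision and recall, is $F_s:=M_{ss}/\sum_tW_{st}$.

\begin{assumption}[$F_1$ threshold]\label{as:F1}
Every true class satisfies $F_s>\tau(P_s)$, where
\[
\tau(P):=\begin{cases}1-1/\log_2(1/P), & P\le 1/8,\\ 2/3, & 1/8<P\le 1/e,\\ 3/4,& P>1/e.\end{cases}
\]
\end{assumption}

The oracle always satisfies this assumption, because its scores equal $1$. Put $\kappa(P):=\tau(P)/(1-\tau(P))$. Thus $\kappa(P)=\max\{2,\log_2(1/P)-1\}$ for $P\le1/e$, and $\kappa(P)=3$ otherwise. Assumption~\ref{as:F1} is equivalent to
\begin{equation}\label{eq:dominance}
M_{ss}>\kappa(P_s)\sum_{t\ne s}W_{st}\qquad\text{for all }s.
\end{equation}

\subsection{Search strategies}

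A \emph{merge} replaces two blocks by their union. We recall the three strategies of \citet{Zhang2022}. The \emph{exhaustive search} returns a maximizer of $J$. The \emph{greedy search} starts from the combination $\pi^0$ into single labels, and performs a merge of largest gain as long as that gain is positive. \emph{BFS} keeps a queue that initially holds $\pi^0$. It removes a combination from the queue, examines those of its merges that have not been examined before, and enqueues the ones that strictly increase $J$. It returns the best combination ever enqueued. The combination with one block has $J=0$, so it does not matter whether it is allowed.

We add a fourth strategy. For blocks $A$ and $B$, let
\[
W(A,B):=\tfrac12\big[\p(Y\in A,\widehat Y\in B)+\p(Y\in B,\widehat Y\in A)\big].
\]
This is the symmetrized confusion matrix of the current classifier, so computing it does not require $\pi^*$. The \emph{screened greedy search} is the greedy search restricted to pairs with
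\begin{equation}\label{eq:screen}
4\,W(A,B)^2>W(A,A)\,W(B,B).
\end{equation}
Either greedy search evaluates $O(K_0^3)$ combinations. Ties may be broken arbitrarily.

\section{Properties of p-ITCA and the search strategies with a noisy oracle}\label{sec:noisy}

\subsection{Noise below the threshold leaves the optimum unchanged}

By \eqref{eq:J}, merging two blocks of proportions $a$ and $b$ inside $S_s$ changes $J$ by
\begin{equation}\label{eq:gain}
\frac{M_{ss}}{P_s^2}\,\Delta(a,b),\qquad\text{where }\Delta(a,b):=f(a+b)-f(a)-f(b).
\end{equation}
Part (i) of the first lemma is the monotonicity that \citet{Zhang2022} checked numerically.

\begin{lemma}[gain of a merge]\label{lem:gain}
Let $a,b>0$.
\textup{(i)} If $\Delta(a,b)>0$, then $\Delta(a',b')>0$ whenever $0<a'\le a$ and $0<b'\le b$.
\textup{(ii)} If $a+b>e^{-1/2}$, then $\Delta(a,b)<0$.
\end{lemma}
\begin{proof}
We have $\Delta(a,0)=0$ and $\partial_b^2\Delta=-2\log(1+a/b)<0$. Hence $\Delta(a,b')\ge(b'/b)\Delta(a,b)$, and (i) follows by symmetry. For (ii), put $x=a+b$. The bounds $\log(x/a)\ge b/x$ and $\log(x/b)\ge a/x$ give
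\[
\Delta(a,b)=2ab\log\frac1x-a^2\log\frac xa-b^2\log\frac xb\le ab\Big(2\log\frac1x-1\Big)<0.\qedhere
\]
\end{proof}

For a proportion $Q$ and a probability vector $\boldsymbol z$, define
\[
V(Q,\boldsymbol z):=\sum_iz_i^2\log\frac1{Qz_i}=Q^{-2}\sum_if(Qz_i).
\]
A true class $s$ that is split into its own blocks with fractions $\boldsymbol z$ contributes $M_{ss}V(P_s,\boldsymbol z)$ to $J$.

\begin{lemma}[cost of splitting a class]\label{lem:split}
If $Q\le1/2$, then every probability vector $\boldsymbol z$ satisfies
\[
V(Q,\boldsymbol z)+\sum_i\Big[z_i(1-z_i)\log\frac1{2Q}+0.11\,z_i(1-2z_i)_+^2\Big]\le\log\frac1Q.
\]
In particular, $\Delta(a,b)>0$ whenever $a,b>0$ and $a+b<1/2$.
\end{lemma}
\begin{proof}
Let $g(z):=z^2\log(2/z)$ and $G(z):=g(z)+0.11z(1-2z)_+^2$. After $\log(1/(2Q))$ is subtracted from both sides, the claim reads $\sum_iG(z_i)\le\log2$. On $(0,1/2]$, the derivative of $G(z)/z$ is
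\[
\log(2/z)-1-0.44(1-2z)\ge\log4-1+0.56(1-2z)>0.
\]
At $z=1/2$, the ratio $G(z)/z$ equals $\log 2$. This proves the claim when all $z_i\le1/2$.

Otherwise one entry equals $1-z$ with $z<1/2$. The same monotonicity gives $\sum_iG(z_i)\le g(1-z)+G(z)$. Put $u=1-2z$ and expand $(1\pm u)^2\log(1\pm u)$ to obtain
\[
\log2-g(z)-g(1-z)=\Big(\frac34-\log2\Big)u^2-\sum_{n=4,6,\dots}\frac{u^n}{n(n-1)(n-2)}.
\]
The left side vanishes at $u=1$, so the coefficients of the series sum to $3/4-\log2$. The right side is therefore at least $(3/4-\log2)u^2(1-u^2)$. Since $1-u^2=4z(1-z)\ge2z$ and $3/2-2\log2>0.11$, it is at least $0.11z(1-2z)^2$, as required.

For the last assertion, take $Q=a+b$ and $\boldsymbol z=(a/Q,b/Q)$.
\end{proof}

The next lemma bounds what can be gained by mixing two true classes in arbitrary fractions.

\begin{lemma}[mixing two classes]\label{lem:pair}
Let $P\ge Q>0$ with $P+Q\le1$, and put $\kappa=\kappa(P)$ and $\lambda=\kappa(Q)$. For all probability vectors $\boldsymbol y$ and $\boldsymbol z$,
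\[
\sum_i\big(\kappa y_i^2+2y_iz_i+\lambda z_i^2\big)\log\frac1{Py_i+Qz_i}\le\kappa\max\Big\{\log\frac1P,\,V(P,\boldsymbol y)\Big\}+\lambda\log\frac1Q,
\]
where indices with $y_i=z_i=0$ are omitted.
\end{lemma}
\begin{proof}
Fix an index and drop it from the notation. Write $w=y+z$, $x=Py+Qz$, $\ell=\log(1/x)\ge0$, $L_P=\log(1/P)$, and $L_Q=\log(1/Q)$.

\medskip\noindent\emph{Case 1: $P\le1/e$.} Here $2\le\kappa\le\lambda$. Since $\boldsymbol y$ and $\boldsymbol z$ each sum to one, it suffices to show
\[
H:=\kappa y(L_P-y\ell)+\lambda z(L_Q-z\ell)\ge2yz\ell.
\]
Let $\bar P=x/w\in[Q,P]$ and $L=\log(1/\bar P)=\ell+\log w$. Convexity gives $yL_P+zL_Q\ge wL$. As $L_Q\ge L$ and $\lambda\ge\kappa$, it follows that $\kappa y(L_P-L)+\lambda z(L_Q-L)\ge0$. Hence
\begin{equation}\label{eq:H}
H\ge\kappa y(L-y\ell)+\lambda z(L-z\ell).
\end{equation}
If $w\le1$, then $w\ell=h(\bar Pw)/\bar P\le L$, and \eqref{eq:H} gives $H\ge(\kappa+\lambda)yz\ell\ge 2yz\ell$.

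Suppose that $w=1+u$ with $0<u\le1$. Put $\bar\kappa=(\kappa y+\lambda z)/w\ge2$. By the definition of $\kappa(\cdot)$,
\[
(\bar\kappa+1)\log2\ge(yL_P+zL_Q)/w\ge L.
\]
Also $\log w\ge u\log2$, so $\ell\le(\bar\kappa+1-u)\log2$. Finally, $(1-y)(1-z)\ge0$ gives $yz\ge u$. Substituting $L=\ell+\log w$ in \eqref{eq:H}, we get
\begin{align*}
H-2yz\ell&\ge\bar\kappa w\log w+2\big[y(1-y)+z(1-z)-yz\big]\ell\\
&=\bar\kappa w\log w-2(u+u^2-yz)\ell\\
&\ge\big[\bar\kappa(1+u)u-2u^2(\bar\kappa+1-u)\big]\log2\\
&=u(1-u)(\bar\kappa-2u)\log2\ \ge\ 0.
\end{align*}

\medskip\noindent\emph{Case 2: $Q\le1/e<P$.} The terms $\kappa y^2\ell$ sum to at most $\kappa V(P,\boldsymbol y)$, so it suffices to show $(2y+\lambda z)\ell\le\lambda L_Q$. We have
\[
2y+\lambda z=\frac{2x}P+\Big(\lambda-\frac{2Q}P\Big)z,\qquad \lambda\ge2\ge\frac{2Q}P,\qquad z\le\min\Big\{1,\frac xQ\Big\}.
\]
If $x\le Q$, this gives $(2y+\lambda z)\ell\le\lambda h(x)/Q\le\lambda L_Q$. If $x>Q$, it gives
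\[
2y+\lambda z\le\lambda+2(x-Q)/P\le\lambda\big(1+e(x-Q)\big).
\]
The function $(1+e(x-Q))\log(1/x)$ equals $L_Q$ at $x=Q$. Its derivative is $[e\,h(x)-1-e(x-Q)]/x$, which is nonpositive for $x\ge Q$. This settles the case.

\medskip\noindent\emph{Case 3: $Q>1/e$.} Here $\kappa=\lambda=3$ and $\omega:=\log(1/(2Q))\ge0$. Define
\[
\xi:=\Big(y^2+\frac23yz+z^2\Big)\ell-y^2\log\frac1{Py}-z^2\log\frac1{Qz}.
\]
By Lemma~\ref{lem:split}, it suffices to show
\begin{equation}\label{eq:xi}
\xi\le\omega z(1-z)+0.11z(1-2z)_+^2.
\end{equation}
We may assume $\xi>0$, and hence $y,z>0$. Put $v=Qw/x$. The bounds $\log(x/(Py))\ge Qz/x$ and $\log(x/(Qz))\ge Py/x\ge Qy/x$ give $\xi\le yz(\frac23\ell-v)$. Thus $Qw<\frac23h(x)\le\frac2{3e}$. It follows that $w<2/3$, and so $\frac43y\le1-z$.

Next, $\ell=\log v+\omega+\log(2/w)$ and $v\ge1+\log v$. Moreover, $1/v\le(1-Q)/Q\le1/(4Q^2)$, so $-\log v\le2\omega$. With $w_0:=2e^{-3/2}<1/2$, these facts yield
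\begin{equation}\label{eq:xi2}
\xi\le yz\Big(\frac43\omega+\frac23\log\frac{w_0}w\Big)\le\omega z(1-z)+\frac23\,z\,y\log\frac{w_0}w.
\end{equation}
If $z\ge w_0$, the last term is negative and \eqref{eq:xi} holds. Otherwise write $\alpha=1-z/w_0\in(0,1-2z]$ and $y=\alpha w_0r$. Then $w/w_0=\alpha r+1-\alpha\ge r^\alpha$, and
\[
y\log\frac{w_0}w\le\alpha^2w_0\,h(r)\le\frac{w_0}e(1-2z)^2.
\]
Since $2w_0/(3e)=\frac43e^{-5/2}<0.11$, \eqref{eq:xi2} implies \eqref{eq:xi}.
\end{proof}

\begin{theorem}\label{thm:main}
For every noisy oracle that satisfies Assumption~\ref{as:F1}, the following hold.
\begin{enumerate}
\item[\textup{(a)}] The maximizers of p-ITCA are the same as with the oracle, and they lie in $\mathcal A^*$.
\item[\textup{(b)}] In a maximizer, any two blocks inside one true class have total proportion at least $1/2$. Hence every true class with $P_s<1/2$ is a block, and if $K^*\ge2$, no true class has more than three blocks. If all $P_s<1/2$, then $\pi^*$ is the unique maximizer.
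\item[\textup{(c)}] BFS returns a maximizer.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $V_s(\pi):=V(P_s,(y_{sB})_{B\in\pi})$, which depends only on how $\pi$ partitions $S_s$. Let $V_s^*:=\max_\pi V_s(\pi)$, so that $V_s^*\ge L_s$. For a given $\pi$, define
\[
D_s:=V_s^*-\sum_{B\in\pi}y_{sB}^2\ell_B,\qquad C_{st}:=\sum_{B\in\pi}y_{sB}y_{tB}\ell_B.
\]
Because $p(B)\ge P_sy_{sB}$, we have $D_s\ge0$. Equality holds exactly when $V_s(\pi)=V_s^*$ and every block meeting $S_s$ lies inside $S_s$.

For $s\ne t$ we have $p(B)\ge P_sy_{sB}+P_ty_{tB}$, so Lemma~\ref{lem:pair} gives $2C_{st}\le\kappa(P_s)D_s+\kappa(P_t)D_t$. Therefore
\begin{equation}\label{eq:gap}
\sum_sM_{ss}V_s^*-J(\pi)=\sum_sM_{ss}D_s-\sum_s\sum_{t\ne s}W_{st}C_{st}\ge\sum_s\Big(M_{ss}-\kappa(P_s)\sum_{t\ne s}W_{st}\Big)D_s.
\end{equation}
Every coefficient on the right is positive by \eqref{eq:dominance}. Partitioning each true class separately and optimally gives a combination with all $D_s=0$. Any combination with all $D_s=0$ lies in $\mathcal A^*$, so it has $C_{st}=0$ for $s\ne t$ and makes the left side of \eqref{eq:gap} vanish. The maximizers are thus exactly the combinations with all $D_s=0$. This description does not involve $M$, which proves (a).

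Part (b) follows from \eqref{eq:gain} and the last assertion of Lemma~\ref{lem:split}.

For (c), we follow \citet{Zhang2022} in showing that the merges leading to an optimum are improvements. Let $\bar\pi$ be a maximizer with the largest number of blocks. Splitting any of its blocks in two strictly decreases $J$. By \eqref{eq:gain} and Lemma~\ref{lem:gain}(i), $\Delta(p(A),p(A'))>0$ for all disjoint nonempty sets $A,A'$ inside one block of $\bar\pi$. Hence every merge whose result refines $\bar\pi$ strictly increases $J$. A refinement of $\bar\pi$ is therefore enqueued the first time it is examined, whichever combination it is reached from. By induction on the number of merges, BFS enqueues all refinements of $\bar\pi$, including $\bar\pi$ itself.
\end{proof}

Theorem~\ref{thm:main} shows that a substantial amount of confusion has no effect on the selected combination. Its proof also shows that BFS is expensive. When all $P_s<1/2$, BFS enqueues every member of $\mathcal A^*$, whose size is the product of the Bell numbers of $|S_1|,\dots,|S_{K^*}|$.

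\subsection{The screened greedy search is optimal unless one class dominates}

\begin{theorem}\label{thm:greedy}
Under Assumption~\ref{as:F1}, the output $\pi^{\rm GS}$ of the screened greedy search lies in $\mathcal A^*$, and the following hold.
\begin{enumerate}
\item[\textup{(a)}] Every true class with $P_s<1/2$ is a block of $\pi^{\rm GS}$. If all $P_s\le1/2$, then $\pi^{\rm GS}$ maximizes p-ITCA.
\item[\textup{(b)}] For arbitrary proportions, $\max_\pi J(\pi)-J(\pi^{\rm GS})<0.078$. This difference can exceed $0.075$, even with the oracle.
\end{enumerate}
With the oracle, the screened and ordinary greedy searches coincide.
\end{theorem}
\begin{proof}
For blocks $A\subset S_s$ and $B\subset S_t$,
\[
\frac{W(A,B)^2}{W(A,A)\,W(B,B)}=\frac{W_{st}^2}{M_{ss}M_{tt}}.
\]
This ratio equals $1$ if $s=t$, and it is below $1/4$ otherwise by \eqref{eq:dominance}. So the search stays in $\mathcal A^*$, and \eqref{eq:screen} admits exactly the merges within a true class. With the oracle, any other merge lowers the weights $\ell_B$ and adds no correct predictions, so the ordinary greedy search never chooses it either.

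At termination, any two blocks inside one true class have $\Delta\le0$. By Lemma~\ref{lem:split}, their total proportion is at least $1/2$. A class with $P_s<1/2$ is thus one block. A class with $P_s=1/2$ is one block, or two blocks with $\Delta\le0$. In all these cases $V_s(\pi^{\rm GS})\ge L_s$, and Lemma~\ref{lem:split} gives $V_s^*=L_s$. This proves (a).

For (b), only a class with $P_s>1/2$ can cause a loss, and there is at most one such class. Put $\theta=e^{-1/2}$. Suppose first that one of its labels has proportion above $\theta$. By Lemma~\ref{lem:gain}(ii), that label stays alone in $\pi^{\rm GS}$ and in every maximizer. The rest of the class, if any, has proportion below $1/2$ and forms one block in both. So there is no loss.

Otherwise, Lemma~\ref{lem:gain}(ii) shows that the proportions $x_1,\dots,x_m$ of the blocks of $\pi^{\rm GS}$ in $S_s$ are all at most $\theta$. At most one of them is below $1/4$, and at least one is not. Consider
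\[
r(x):=f(x)-0.29x=x\,(h(x)-0.29),
\]
which is convex below $e^{-3/2}\in(1/6,1/4)$ and concave above it.
\begin{itemize}
\item On $[1/4,\theta]$ we have $r>0.008$, since $r(1/4)>0.014$ and $r(\theta)>0.008$.
\item On $[1/6,1/4]$ we have $r>0$, since $h(1/6)>0.29$.
\item On $(0,1/6]$ we have $r>-0.008$. Indeed, $r$ lies above its tangent at $1/16$, where $r>-0.0073$ and $-0.006<r'<0$.
\end{itemize}
Hence $\sum_if(x_i)>0.29P_s$. Since $f(x)\le x/e$, the corresponding sum for any partition of $S_s$ is at most $P_s/e$. As $M_{ss}\le P_s$, the loss is below $1/e-0.29<0.078$.

For the lower bound, use the oracle and a true class made of one label of proportion $0.34$ and $n$ labels of proportion $\epsilon=0.34/n$. A second true class takes the remaining $0.32$. As $n\to\infty$, we have $\Delta(\epsilon,\epsilon)=o(\epsilon)$, while $\Delta(x,\epsilon)=\epsilon f'(x)+o(\epsilon)$ uniformly on $[0.34,\theta]$. Because $f'>0$ below $\theta$, the search adds small labels to the large block until its proportion is $\theta-o(1)$. That block never exceeds $\theta$, and the other labels of the class end in one block. Compared with two blocks of proportion $0.34$, the loss tends to
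\[
h(0.34)-\frac{f(\theta)+f(0.68-\theta)}{0.68}>0.3667-0.2913>0.075.\qedhere
\]
\end{proof}

For the oracle, Theorems~\ref{thm:main} and~\ref{thm:greedy} contain the theorem of \citet{Zhang2022}, with agreement of BFS and the exhaustive search understood up to ties. They add that all three original strategies return $\pi^*$ when all $P_s<1/2$.

\subsection{The thresholds are sharp}\label{sec:sharp}

For $P\le1/8$ and $0<\epsilon<1/2$, let $\mathcal P(P,\epsilon)$ be the following population. There are five true classes. The first two have proportion $P$, and the others have proportion $(1-2P)/3$. The feature equals $Y^*$, except that the values $1$ and $2$ are exchanged with probability $\epsilon$. With the soft Bayes classifier, the last three classes have $F_1$ score $1$. The first two have score $F=\epsilon^2+(1-\epsilon)^2$, which takes every value in $(1/2,1)$ as $\epsilon$ varies.

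\begin{proposition}[necessity of the threshold and of the screen]\label{prop:sharp}
Consider $\mathcal P(P,\epsilon)$ with the soft Bayes classifier.
\begin{enumerate}
\item[\textup{(a)}] If $F<\tau(P)$ and $Y=Y^*$, then the exhaustive search, BFS, and the ordinary greedy search all return combinations outside $\mathcal A^*$.
\item[\textup{(b)}] For every $F<1$, the true classes can be split into observed labels so that the ordinary greedy search returns a combination outside $\mathcal A^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
Here $M_{11}=M_{22}=PF$ and $M_{12}=M_{21}=P(1-F)$. Merging a block of proportion $a$ in $S_1$ with a block of proportion $a$ in $S_2$ changes $J$ by
\[
\frac{2a^2}{P}\Big[(1-F)\log\frac1a-\log2\Big].
\]
For $a=P$, this is positive exactly when $F<\tau(P)$. When $Y=Y^*$, the set $\mathcal A^*$ contains only $\pi^0$, so (a) follows.

For (b), choose $a<P$ small enough to make the change positive. Split each of $S_1$ and $S_2$ into one label of proportion $a$ and $n$ labels of proportion $(P-a)/n$, and leave the other classes unsplit. In the first round, a merge involving one of the last three classes has negative gain. A merge involving a small label has gain tending to zero as $n\to\infty$. For large $n$, the first merge therefore joins the two labels of proportion $a$.
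\end{proof}

The bound $1/2$ on the proportions is also exact. As \citet{Zhang2022} observed, ITCA may leave a dominant class split. Indeed, $\Delta(P/2,P/2)=-\frac12P^2\log(2P)<0$ for $P>1/2$. They also argued that maximizing ITCA is hard by comparison with multiway partition. The following reduction shows that hardness begins immediately above $1/2$, even with the oracle.

\begin{proposition}[hardness with a dominant class]\label{prop:hard}
Fix a rational $P\in(1/2,3/4)$. Given rational label proportions and two true classes of proportions $P$ and $1-P$, finding a maximizer of p-ITCA with the oracle is NP-hard.
\end{proposition}
\begin{proof}
Deciding whether positive integers $n_1,\dots,n_m$ can be divided into two groups of equal sum is NP-complete \citep{Karp1972}. Give $S_1$ labels of proportions $Pn_i/\sum_jn_j$, and let $S_2$ be a single label. By Theorem~\ref{thm:main}(b), a maximizer with three or more blocks in $S_1$ would require $P\ge3/4$. So a maximizer splits $S_1$ into fractions $z$ and $1-z$, possibly with $z=0$. Lemma~\ref{lem:split} gives
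\[
V(P,(z,1-z))=V(\tfrac12,(z,1-z))-\big(z^2+(1-z)^2\big)\log(2P)\le\log2-\tfrac12\log(2P),
\]
with equality exactly at $z=1/2$. Thus a maximizer splits $S_1$ evenly if and only if an even split exists.
\end{proof}

\section{Properties of p-ITCA with arbitrary classification algorithms}\label{sec:any}

An algorithm that is retrained for each combination need not be a noisy oracle. We now let $\phi$ in \eqref{eq:pitca} be any function of $\bX$, possibly randomized. Throughout this section, all $P_s\le1/e$, so $L_s\ge1$. Define
\[
I^*:=\E\max_sL_s\,\eta_s(\bX),\qquad\nu_s:=\max\{4,\log_2(1/P_s)\},\qquad c_s:=\nu_s/2-1\ge1.
\]
The number $I^*$ is the largest p-ITCA that a classifier can attain at $\pi^*$. For a combination $\pi$, put
\[
a_{sB}:=\frac{y_{sB}\,\ell_B}{L_s},\qquad\delta_s:=1-\max_{B\in\pi}a_{sB}.
\]
We have
\begin{equation}\label{eq:a}
a_{sB}\le\frac{h(P_sy_{sB})}{h(P_s)}\le1,
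\end{equation}
and $a_{sB}=1$ exactly when $B=S_s$. Thus $\delta_s\ge0$, with equality exactly when $S_s$ is a block of $\pi$.

\begin{lemma}[mixing many classes in one block]\label{lem:block}
Every $B\in\pi$ satisfies $\sum_s(a_{sB}-c_s\delta_s)_+\le1$.
\end{lemma}
\begin{proof}
Drop $B$ from the subscripts and consider only the classes that meet $B$. Let $T_s:=a_s-c_s\delta_s$ and $q_s:=P_sy_s/p(B)$, so that $\sum_sq_s=1$. We have
\begin{equation}\label{eq:identities}
L_sa_s=y_sL_s+y_s\log\frac{q_s}{y_s},\qquad a_s=q_s\,\frac{h(p(B))}{h(P_s)}.
\end{equation}
We divide the classes into three types.

\emph{Type 1: $a_s<1-\delta_s$.} The maximum defining $\delta_s$ is attained at another block, which holds at most a fraction $1-y_s$ of $S_s$. By \eqref{eq:a},
\[
L_s(1-\delta_s)\le(1-y_s)L_s+h(1-y_s)\le(1-y_s)L_s+y_s.
\]
Together with \eqref{eq:identities}, this gives $L_s(a_s-\delta_s)\le y_s(1+\log(q_s/y_s))\le q_s$. Hence
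\begin{equation}\label{eq:type1}
T_s\le q_s/L_s\le q_s.
\end{equation}

For the other classes, $a_s=1-\delta_s$, so
\[
T_s=1-\frac{\nu_s}2(1-a_s),\qquad L_s(1-a_s)=L_s(1-y_s)+y_s\log\frac{y_s}{q_s}.
\]

\emph{Type 2: $a_s=1-\delta_s$ and $L_s<2$.} Here $\nu_s=4$ and $L_s(1-a_s)\ge(1-y_s)+(y_s-q_s)=1-q_s$. Hence $T_s\le q_s$. Also $h(P_s)\ge2e^{-2}$, so \eqref{eq:identities} gives $T_s=2a_s-1\le eq_s-1$. Since $e-2<1/\log4$,
\begin{equation}\label{eq:type2}
T_s\le q_s/\log4\qquad\text{if }q_s\le1/2.
\end{equation}

\emph{Type 3: $a_s=1-\delta_s$ and $L_s\ge2$.} The bound $y_s\log y_s\ge y_s-1$ gives
\[
L_s(1-a_s)\ge(1-y_s)(L_s-1)+y_s\log(1/q_s)\ge\min\{L_s-1,\log(1/q_s)\}.
\]
Let $\gamma_s:=\nu_s/(2L_s)=\max\{2/L_s,1/\log4\}$. Then $\gamma_s(L_s-1)\ge1$, so
\begin{equation}\label{eq:type3}
T_s\le\big(1-\gamma_s\log(1/q_s)\big)_+.
\end{equation}

If $T_s\le q_s$ for all $s$, we are done. Otherwise some class of Type 3, say class $1$, satisfies $q_1<T_1\le1-\gamma_1v$, where $v:=\log(1/q_1)$. In particular $q_1<1$. The function $m(u):=-\log(1-u)/u$ is increasing, with $m(0+)=1$ and $m(1/2)=\log4$. Put
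\[
\beta:=\frac{\gamma_1v}{1-q_1}=\gamma_1\,m(1-q_1)<1.
\]
As $\gamma_1\ge1/\log4$, we get $q_1>1/2$. For $s\ne1$ we also get $\beta\ge m(q_s)/\log4\ge1/\log4$. Since $0<T_1\le1-\beta(1-q_1)$, it remains to show that $T_s\le\beta q_s$ for all $s\ne1$.

For Type 2, this is \eqref{eq:type2}. For Type 3, it follows from \eqref{eq:type3} and
\[
1-\gamma_s\log\frac1{q_s}\le\frac{\log(4q_s)}{\log4}\le\frac{-\log(1-q_s)}{\log4}\le\beta q_s.
\]
For Type 1 with $L_s\ge\log4$, it follows from \eqref{eq:type1}.

In the remaining case $P_s>1/4$, so $h(P_s)\ge\frac12\log2$. We have $v/(1-e^{-v})\ge1+v/2$ and $L_1=\ell+v+\log y_1\le\ell+v$. Therefore
\[
1>\beta\ge\frac2{L_1}\Big(1+\frac v2\Big)\ge\frac{2+v}{\ell+v}.
\]
This forces $\ell>2$, and then $\beta\ge2/\ell$. Finally, $h(p(B))=\ell e^{-\ell}\le4e^{-2}/\ell<(\log2)/\ell$. By \eqref{eq:identities}, $T_s\le a_s\le2q_s/\ell\le\beta q_s$.
\end{proof}

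\begin{theorem}\label{thm:any}
Let all $P_s\le1/e$. Suppose that there is a classifier $\psi$ of the true classes whose weighted confusion matrix $N_{st}:=L_s\,\p(Y^*=s,\psi(\bX)=t)$ has recall and precision
\begin{equation}\label{eq:PR}
\frac{N_{tt}}{\sum_sN_{ts}}>1-\frac1{\nu_t},\qquad\frac{N_{tt}}{\sum_sN_{st}}>1-\frac1{\nu_t}\qquad\text{for all }t.
\end{equation}
Then there is $\Gamma>0$ such that $\pitca(\pi;\phi)\le I^*-\Gamma$ for every $\pi\ne\pi^*$ and every classifier $\phi$ with values in $\pi$.
\end{theorem}
\begin{proof}
By conditioning on its randomization, we may take $\phi$ to be deterministic. Put $\rho_s:=L_s\eta_s(\bX)$. By \eqref{eq:posterior},
\[
\pitca(\pi;\phi)=\E\sum_s\rho_s\,a_{s,\phi(\bX)}.
\]
Given $B=\phi(\bX)$ and $t=\psi(\bX)$, define the nonnegative weights
\[
\alpha_t:=a_{tB}+\delta_t,\qquad\alpha_s:=\big(a_{sB}-c_s\delta_s-(c_t+1)\delta_t\big)_+\quad(s\ne t).
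\]
Their sum is at most $1$. If $\alpha_s=0$ for all $s\ne t$, this follows from the definition of $\delta_t$. Otherwise the sum is at most $a_{tB}-c_t\delta_t+\sum_{s\ne t}(a_{sB}-c_s\delta_s)_+$, and Lemma~\ref{lem:block} applies. Consequently,
\[
\max_s\rho_s\ge\sum_s\alpha_s\rho_s\ge\sum_s\rho_sa_{sB}+\delta_t\rho_t-\sum_{s\ne t}\rho_s\big(c_s\delta_s+(c_t+1)\delta_t\big).
\]
Taking expectations and using $\E[\rho_s\mathbf 1\{\psi(\bX)=t\}]=N_{st}$, we obtain
\[
I^*-\pitca(\pi;\phi)\ge\sum_t\delta_t\Big(N_{tt}-c_t\sum_{s\ne t}N_{ts}-(c_t+1)\sum_{s\ne t}N_{st}\Big).
\]
By \eqref{eq:PR}, both inner sums are below $N_{tt}/(\nu_t-1)=N_{tt}/(2c_t+1)$. So every coefficient is positive. The right side does not depend on $\phi$, and some $\delta_t$ is positive when $\pi\ne\pi^*$. Take $\Gamma$ to be its minimum over the finitely many $\pi\ne\pi^*$.
\end{proof}

The threshold in \eqref{eq:PR} is exact for proportions $P\le1/16$. In $\mathcal P(P,\epsilon)$, the Bayes classifier attains $I^*$, and it has precision and recall $1-\epsilon$ on the first two classes. Merging these classes changes p-ITCA by $2P(\epsilon\log(1/P)-\log2)$, which is positive as soon as $1-\epsilon<1-1/\log_2(1/P)$.

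The bound $1/e$ is exact too. Suppose that a perfectly separated true class has proportion $P>1/e$ and contains a label of proportion $1/e$. Isolating that label, and predicting it throughout the class, raises the contribution of the class from $h(P)$ to $h(1/e)$.

The sample ITCA replaces all probabilities in \eqref{eq:pitca}, including those in $\ell_B$, by frequencies in a validation set. The $R$-fold cross-validated ITCA averages it over $R$ equal folds, training on the other folds each time.

\begin{corollary}[consistency]\label{cor:consistency}
Assume the hypotheses of Theorem~\ref{thm:any}, and fix $R\ge2$. Consider any classification algorithm whose p-ITCA at $\pi^*$ tends to $I^*$ in probability as the training sample grows. Then, on $n$ independent observations, $\pi^*$ is the unique maximizer of the $R$-fold cross-validated ITCA with probability tending to one as $n\to\infty$.
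\end{corollary}
\begin{proof}
Fix a fold and a combination, and condition on the trained classifier. Each validation frequency is then unbiased with variance $O(1/n)$, uniformly over the classifier. As all $p(B)>0$, the sample ITCA differs from p-ITCA by a term that tends to zero in probability. There are finitely many folds and combinations. So the criterion tends to $I^*$ at $\pi^*$, and by Theorem~\ref{thm:any} it is at most $I^*-\Gamma+o_{\p}(1)$ at all other combinations.
\end{proof}

Corollary~\ref{cor:consistency} places no condition on how the algorithm behaves at wrong combinations. When the true classes are equally likely, the weights in \eqref{eq:PR} cancel, and the condition on the algorithm is ordinary Bayes-risk consistency for the true classes.

\section{Applications}\label{sec:app}

Suppose that $\bX\mid Y^*=s\sim\mathcal N(\bmu_s,\sigma^2\mathbf I)$, with density $\varphi_s$, and put $d_{st}:=\|\bmu_s-\bmu_t\|/\sigma$.

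\subsection{Soft LDA at finite separation}

Soft LDA samples its prediction from the LDA posterior. In a model with two true classes, \citet{Zhang2022} showed that it approaches the oracle as the separation tends to infinity. If it is fitted once to the observed labels with the true parameters, and its predictions are then mapped to blocks, it is the soft Bayes classifier at every separation. For $s\ne t$,
\[
M_{st}\le\int\frac{P_s\varphi_s\,P_t\varphi_t}{P_s\varphi_s+P_t\varphi_t}\le\frac12\sqrt{P_sP_t}\int\sqrt{\varphi_s\varphi_t}=\frac12\sqrt{P_sP_t}\;e^{-d_{st}^2/8}.
\]
Since $M$ is symmetric with row sums $P_s$, Theorems~\ref{thm:main} and~\ref{thm:greedy} apply whenever
\[
\frac12\sum_{t\ne s}\sqrt{P_t/P_s}\;e^{-d_{st}^2/8}<1-\tau(P_s)\qquad\text{for all }s.
\]
For four equally likely true classes, $d_{st}\ge3.5$ is enough. BFS and the screened greedy search then return $\pi^*$, however the classes are split into observed labels.

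\subsection{LDA retrained for every combination}

Suppose further that there are $K^*\ge3$ equally likely true classes. LDA is correctly specified at $\pi^*$, so it is Bayes-risk consistent there. Let $d:=\min_{s\ne t}d_{st}$, and let $\Phi$ be the standard normal distribution function. The nearest-mean rule sends a point of class $s$ to a given class $t\ne s$ with probability at most $\Phi(-d/2)$. Its precision and recall are thus at least $1-(K^*-1)\Phi(-d/2)$. By Corollary~\ref{cor:consistency}, the exhaustive search with cross-validated ITCA and ordinary LDA is consistent whenever
\[
(K^*-1)\,\Phi(-d/2)<\frac1{\max\{4,\log_2K^*\}}.
\]
The restriction $K^*\ge3$ agrees with the simulations of \citet{Zhang2022}, in which ITCA failed only for $K^*=2$.

\section{Conclusion}\label{sec:conclusion}

The guarantees for ITCA do not require an oracle. A true class of small proportion $P$ tolerates an $F_1$ deficit of up to $1/\log_2(1/P)$, and in general no more. Within this tolerance, a screened greedy search finds the true class combination whenever all true classes have proportion below $1/2$. Above $1/2$, exact optimization is NP-hard, but the same search loses less than $0.078$.

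Some questions remain open. We do not claim that the constants $2/3$ and $3/4$ used for the larger classes are optimal. Our search guarantees hold at the population level and for noisy oracles, while Corollary~\ref{cor:consistency} concerns the exhaustive search. An efficient search with a guarantee for arbitrary retrained classifiers would join the two results.

\end{document}
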